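# Label-Free Simulation of Semidefinite Kernel Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal kernel selection uses the training labels to pick a Gram matrix from a convex set. We show that this step can be simulated without labels when the set is described by a small semidefinite program (SDP) and does not fit noise. Consider any set of normalized Gram matrices on $m$ inputs given by a bounded SDP of size $r$, which may depend arbitrarily on the inputs but not on the labels. Let $\eta$ be its Rademacher complexity. From unlabeled data we construct a single kernel, whose features are computed by larger SDPs containing no labels. For every label distribution and every convex 1-Lipschitz loss, the *test* loss achieved with this kernel exceeds the expected *training* loss of optimal selection by at most $(1+\theta)\eta+\delta$ per unit of weight norm. The constant 1 is optimal. For fixed $\theta>0$, the sample and SDP sizes are quasi-polynomial in $rm/\delta$. They are polynomial if $1+\theta$ is replaced by $O(m^\theta\log^2(rm/\delta))$. As a consequence, we characterize the kernel families whose polynomial sample complexity survives a polynomial-size SDP relaxation.

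## 1. Introduction

Kim et al. (2006) showed that the kernel in kernel Fisher discriminant analysis (KFDA) can be optimized over a convex set by convex programming, and in their main case by an SDP. Lanckriet et al. (2004) had done this for support vector machines. The hope behind these methods is that a tractable program, guided by the labels, will find a representation that could not have been fixed in advance. Experiments have often shown only modest gains over kernels chosen without labels (Cortes, 2009).

For convex combinations of $p$ given kernels there is a simple limit on the gain. The average kernel contains every predictor that selection can produce, with a norm at most $\sqrt p$ times larger. But an SDP can describe much more. Its constraints can be built from the training inputs, as with graph kernels or moment relaxations of an infinite family, and its Gram matrices need not come from any fixed kernel functions. Averaging then gives a matrix on the sample only. It also loses a factor that grows with the size of the SDP, and taking a larger sample makes the SDP larger.

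In this paper, we bound the gain for every bounded SDP description of normalized Gram matrices that does not depend on the labels. The result is constructive. We turn the selection SDP into a second SDP, without labels, whose solution defines features at any new input. The resulting kernel depends only on the unlabeled distribution and serves all label distributions at once. It reproduces out of sample the fit that selection achieves in sample, up to a multiple of the fit that selection achieves on random labels.

Suppose that the SDP has polynomial size and its fit to random labels decays polynomially. Then using the labels to choose the kernel saves only a polynomial amount, both in examples and in the size of the SDPs solved. Convexity alone does not imply this. It fails for Gaussian kernels with a learned metric, so relaxations of that family that keep its polynomial sample complexity must have exponential size.

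### 1.1. Outline

We define semidefinite kernel selection in §2. In §3 we construct the label-free kernel, prove the main theorem and specialize it to KFDA. Consequences and examples are in §4, related work in §5, and conclusions in §6. Appendix A proves the bound on the label-free SDP that the construction uses.

### 1.2. Notation and Definitions

Inputs are drawn independently from a distribution $P$ on a set $\mathcal X$. We write $\mathbf x=(x_1,\dots,x_m)$, with $m\ge2$. A kernel is *normalized* if $K(x,x)\le1$, and $\mathcal H_K$ is its reproducing kernel Hilbert space. All maps and suprema are taken to be measurable. The letter $C$ denotes absolute constants, which may differ between occurrences.

A matrix-valued function on $\{-1,1\}^m$ has a unique multilinear expansion
$$H(u)=\sum_{S\subseteq\{1,\dots,m\}}\hat H(S)u_S,\qquad u_S=\prod_{i\in S}u_i .$$
We write $H^{\le d}$ and $H^{>d}$ for the parts with $|S|\le d$ and $|S|>d$. The *noise operator* is $T_tH=\sum_St^{|S|}\hat H(S)u_S$. For $0\le t\le1$ it averages $H$ over independent resamplings of the coordinates, each kept with probability $t$. We put $\|H\|_p=(\mathbf E\|H(u)\|_F^p)^{1/p}$, where $u$ is uniform and $\|\cdot\|_F$ is the Frobenius norm.

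## 2. Semidefinite Kernel Selection

### 2.1. Setup

A *scheme* of size $r$ on $m$ points assigns to each sample a set of Gram matrices
$$\mathcal G(\mathbf x)=\{\Gamma(Z)\mid Z\succeq0,\ Z\in\mathcal A\}.\tag{1}$$
Here $Z$ is symmetric of order at most $r$. The affine space $\mathcal A$ and the affine map $\Gamma$ may depend on $\mathbf x$ in any way. We make two requirements:

- Every $G\in\mathcal G(\mathbf x)$ is positive semidefinite, with $G_{ii}\le1$.
- The set of feasible $Z$ is bounded and contains a positive definite matrix.

A positive definite point can always be arranged, by restricting to the range of a feasible point of maximum rank. Convex combinations of $p$ normalized kernels form a scheme of size $p$, with $Z$ diagonal.

If $G_{ij}=\phi_i^T\phi_j$, the vectors of fitted values $v_i=w^T\phi_i$ with $\|w\|\le1$ are exactly those with $vv^T\preceq G$. Let
$$\mathcal V(\mathbf x)=\{v\mid vv^T\preceq G\text{ for some }G\in\mathcal G(\mathbf x)\}\subseteq[-1,1]^m .$$
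Whatever criterion is used to select $G$, a weight vector of norm at most $R$ gives fitted values in $R\mathcal V(\mathbf x)$.

### 2.2. Noise Fit

For $u\in[-1,1]^m$, define
$$h_{\mathbf x}(u)=\frac1m\max_{v\in\mathcal V(\mathbf x)}u^Tv=\frac1m\max_{G\in\mathcal G(\mathbf x)}\sqrt{u^TGu}.\tag{2}$$
This function is convex, with values in $[0,1]$. Let $\eta(\mathbf x)$ be its mean over uniform signs $u$. We call $\eta=\mathbf E\,\eta(\mathbf x)$ the *noise fit* of the scheme. It is the Rademacher complexity that appears in generalization bounds for kernel learning (Lanckriet et al., 2004; Cortes et al., 2010).

The noise fit is small whenever KFDA finds little separation in random labels. Let $m_\pm$ be the class sizes, and let $\mu^\pm$ and $\Sigma^\pm$ be the sample means and covariances of the $\phi_i$ in the two classes. For $\lambda>0$, the optimal Fisher discriminant ratio (FDR) is
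$$F_\lambda^\star=\max_{G\in\mathcal G(\mathbf x)}(\mu^+-\mu^-)^T(\Sigma^++\Sigma^-+\lambda I)^{-1}(\mu^+-\mu^-),$$
and we set it to zero if a class is empty. With $\bar y$ the mean label,
$$\sum_iy_i\phi_i=\bar y\sum_i\phi_i+\frac{2m_+m_-}{m}(\mu^+-\mu^-).$$
Since $\Sigma^\pm\preceq I$, it follows that
$$\eta\le m^{-1/2}+\tfrac12\sqrt{(2+\lambda)\,\mathbf EF^\star_\lambda},\tag{3}$$
where the labels in the expectation are uniform random signs.

### 2.3. The Dual Problem

By the Schur complement, $v\in\mathcal V(\mathbf x)$ if and only if
$$\operatorname{diag}\left(Z,\begin{bmatrix}1&v^T\\ v&\Gamma(Z)\end{bmatrix}\right)\succeq0\quad\text{for some }Z\in\mathcal A .$$
Restrict the Gram block to the range of $\Gamma(Z_0)$, for a feasible $Z_0\succ0$. This range contains the range of every $G\in\mathcal G(\mathbf x)$. We obtain a bounded, strictly feasible description
$$\mathcal V(\mathbf x)=\{(\operatorname{tr}E_iM)_{i=1}^m\mid M\succeq0,\ \operatorname{tr}D_lM=b_l\ \text{for all }l\},$$
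where $M$ has order $\bar r\le r+m+1$ and the $D_l$ are linearly independent. SDP duality gives
$$h_{\mathbf x}(u)=\min\Big\{b^T\nu\ \Big|\ \sum_l\nu_lD_l-\frac1m\sum_iu_iE_i\succeq0\Big\},\tag{4}$$
and the minimum is attained.

## 3. Label-Free Kernels via Convex Optimization

### 3.1. The Label-Free Problem

We treat the labels $u$ in (4) as indeterminates. We look for a dual solution that is a polynomial in $u$ and whose slack is a sum of squares. For an integer $k\ge1$, the problem is
$$\begin{array}{ll}\text{minimize}&b^T\hat\nu(\emptyset)\\[2pt]
\text{subject to}&\displaystyle\sum_l\nu_l(u)D_l-\frac1m\sum_iu_iE_i=\sum_{|S|,|S'|\le k}u_Su_{S'}W_{SS'},\\
&W\succeq0 .\end{array}\tag{5}$$
The variables are the coefficients of the multilinear polynomials $\nu_l$, of degree at most $2k$, and the block matrix $W=(W_{SS'})$. The equality is imposed coefficient by coefficient, using $u_i^2=1$. Thus (5) is an SDP of size polynomial in $rm^k$, and its data contain no labels.

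A small degree suffices. Let $\theta\in(0,1]$, $\delta\in(0,1/2]$ and $L=\log(rm/\delta)$. Then
$$\text{optimal value of (5)}\ \le\ \kappa\,\eta(\mathbf x)+\delta/2\tag{6}$$
holds in each of the following two regimes, for a degree $k$ that depends only on $r,m,\theta,\delta$.

| Regime | Factor $\kappa$ | Bound on $m^k$ |
|---|---|---|
| Polynomial | $Cm^\theta L^2$ | $(rm/\delta)^{C/\theta}$ |
| Quasi-polynomial | $1+\theta$ | $\exp\big((CL/\theta)^C\big)$ |

Appendix A contains the proof of (6).

For each $\mathbf x$, pick by a fixed rule a feasible point of (5) within $\delta/2$ of optimal, and put $q_{\mathbf x}(u)=b^T\nu(u)$. If $\hat q_{\mathbf x}(\emptyset)>1$, replace $q_{\mathbf x}$ by the constant 1. By (4), we have $q_{\mathbf x}\ge h_{\mathbf x}\ge0$ on $\{-1,1\}^m$. Hence $|\hat q_{\mathbf x}(S)|\le\hat q_{\mathbf x}(\emptyset)\le1$ for all $S$.

These coefficients are our features. Let $B\le m^{2k}$ be the number of nonempty sets $S$ with $|S|\le2k$. Let $\omega=(S,\mathbf x)$ consist of a uniformly chosen such set and an independent unlabeled sample. For an input $z$, replace the entry of $\mathbf x$ with index $\min S$ by $z$, and call the result $\mathbf x[z]$. Define
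$$\varphi_\omega(z)=\hat q_{\mathbf x[z]}(S),\qquad K_0(z,z')=\mathbf E_\omega\,\varphi_\omega(z)\varphi_\omega(z').\tag{7}$$
The kernel $K_0$ is normalized. Evaluating one feature at one input means solving (5) once.

### 3.2. General Simulation Result

**Theorem 1.** *Consider a scheme with noise fit $\eta$ under $P$. Construct $K_0$ in either regime, and let $\varepsilon=\kappa\eta+\delta$. Let $(X,Y)$ have any distribution with $X\sim P$, and let $(x_i,y_i)$ be independent copies. Let $\ell(\cdot,y)$ be convex and 1-Lipschitz, with $\mathbf E|\ell(0,Y)|<\infty$. For every $R>0$ there is a predictor $f=\mathbf E_\omega w(\omega)\varphi_\omega$, with $|w|\le RB$, such that*
$$\mathbf E\,\ell(f(X),Y)\ \le\ \mathbf E\min_{v\in R\mathcal V(\mathbf x)}\frac1m\sum_{i=1}^m\ell(v_i,y_i)\ +\ R\varepsilon .\tag{8}$$
*In particular, $f$ has norm at most $RB$ in $\mathcal H_{K_0}$.*

The minimum in (8) is taken with all $m$ labels known, so it is at most the loss on the sample of any selection rule. The kernel $K_0$ does not depend on $Y$, $\ell$ or $R$.

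*Proof.* We first show that the scheme can fit a residual better than $\varepsilon$ only if the features correlate with it. Let $(x_i,u_i)$ be independent copies of a pair $(X,U)$ with $X\sim P$ and $|U|\le1$. We claim that
$$\mathbf E\,h_{\mathbf x}(u)\le\varepsilon+B\,\mathbf E_\omega\big|\mathbf E[U\varphi_\omega(X)]\big| .\tag{9}$$

Every point of $[-1,1]^m$ is the mean of a vector of independent signs. Since $h_{\mathbf x}$ is convex and $q_{\mathbf x}$ is multilinear, $h_{\mathbf x}\le q_{\mathbf x}$ holds on all of $[-1,1]^m$. With $g(x)=\mathbf E[U\mid X=x]$, we get
$$\mathbf E\,h_{\mathbf x}(u)\le\mathbf E\,\hat q_{\mathbf x}(\emptyset)+\sum_{1\le|S|\le2k}\mathbf E\Big[\hat q_{\mathbf x}(S)\prod_{i\in S}g(x_i)\Big].$$
The first term is at most $\varepsilon$, by (6). In the term for $S$, integrate first over the input with index $\min S$, and use $|g|\le1$ for the other factors. That term is then at most $\mathbf E_{\mathbf x}|\mathbf E[U\varphi_{(S,\mathbf x)}(X)]|$. Summing over $S$ gives (9).

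Now suppose that $\ell$ is differentiable in its first argument. The set $\{w:|w|\le RB\}$ is weakly compact in $L_2$, and the risk is convex and continuous in $w$. Let $f$ be the predictor given by a minimizer, and put $U=-\ell'(f(X),Y)$. The optimality condition says that $f$ maximizes $\mathbf E[U\tilde f(X)]$ over all predictors $\tilde f$ in the class. Therefore
$$\mathbf E[Uf(X)]=RB\,\mathbf E_\omega\big|\mathbf E[U\varphi_\omega(X)]\big|.$$

By convexity, $\ell(v_i,y_i)\ge\ell(f(x_i),y_i)+u_if(x_i)-u_iv_i$. Average over $i$, minimize over $v$ and take expectations:
$$\mathbf E\min_{v\in R\mathcal V(\mathbf x)}\frac1m\sum_i\ell(v_i,y_i)\ge\mathbf E\,\ell(f(X),Y)+\mathbf E[Uf(X)]-R\,\mathbf E\,h_{\mathbf x}(u).$$
By (9), the last two terms sum to at least $-R\varepsilon$. This proves (8).

For a general loss, average $\ell(\cdot,y)$ over shifts in $[-\gamma,\gamma]$. The result is differentiable, convex, 1-Lipschitz and within $\gamma$ of $\ell$. So the minimizer for $\ell$ satisfies (8) up to $2\gamma$, for every $\gamma>0$. ∎

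The theorem gives a learning method that does not need to know $P$. Draw $\omega_1,\dots,\omega_N$ from unlabeled data, and let $K_N$ be the empirical version of (7). The function $f_N=N^{-1}\sum_jw(\omega_j)\varphi_{\omega_j}$ has norm at most $RB$ in $\mathcal H_{K_N}$. A variance bound gives $\mathbf E|f_N(X)-f(X)|\le RB/\sqrt N$.

Next, minimize the empirical loss on $N$ fresh labeled examples over the ball of radius $RB$. This adds at most $2RB/\sqrt N$ to the expected risk, by symmetrization and contraction (Bartlett & Mendelson, 2002). With $N=\lceil B^2/\delta^2\rceil$, the output satisfies (8) in expectation, with $\varepsilon+3\delta$ in place of $\varepsilon$.

For example, suppose that $r\le m^c$ and $\eta\le m^{-1/c}$ for a constant $c\ge1$. Take $\theta=1/(2c)$ and $\delta=1/m$ in the polynomial regime. The error is $O(m^{-1/(2c)}\log^2m)$, and the number of examples and the number and size of the SDPs are all $m^{O(c^2)}$.

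### 3.3. Kernel Fisher Discriminant Analysis

To allow an intercept, replace every $G$ in the scheme by $(G+\mathbf 1\mathbf 1^T)/2$. The size is unchanged, and the new noise fit is at most $\eta+m^{-1/2}$. In this subsection $K_0$ is built from the modified scheme, and $\varepsilon=\kappa(\eta+m^{-1/2})+\delta$.

The population FDR of a function $f$ is
$$F(f)=\frac{(\mathbf E_+f-\mathbf E_-f)^2}{\operatorname{Var}_+f+\operatorname{Var}_-f},$$
where the subscripts denote conditioning on the class, and $0/0=0$.

**Corollary 2.** *Suppose that both class probabilities $\pi_\pm$ are at least $\pi_0$. For every $\lambda>0$ there is an $f\in\mathcal H_{K_0}$ of norm at most $B\sqrt{8/\lambda}$ whose clipping $\bar f$ to $[-1,1]$ satisfies*
$$\frac2{2+F(\bar f)}\le\mathbf E\,\frac2{2+F^\star_\lambda}+\frac{6\varepsilon}{\pi_0\sqrt\lambda}+\frac1{2\pi_0\sqrt m}.$$
*Here $F^\star_\lambda$ is the optimal training FDR of the original scheme on the true labels.*

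*Proof.* For the optimal Gram matrix,
$$\min_{w,b}\ \sum_i\frac{(w^T\phi_i+b-y_i)^2}{2m_{y_i}}+\frac\lambda2\|w\|^2=\frac2{2+F^\star_\lambda}.\tag{10}$$
Indeed, the best intercept is $b=-w^T(\mu^++\mu^-)/2$. Fixing $a=w^T(\mu^+-\mu^-)/2$ then leaves $2a^2/F_\lambda^\star+(a-1)^2$ to be minimized.

The minimizer has $|b|\le\|w\|\le\sqrt{2/\lambda}$. Its fitted values $v$ therefore lie in $R\mathcal V(\mathbf x)$ for the modified scheme, with $R=\sqrt{8/\lambda}$. If a class is empty, take $v=0$.

Let $\psi(z)=z^2$ for $|z|\le2$, and $\psi(z)=4|z|-4$ otherwise. The loss $\ell(v,y)=\psi(v-y)/(2\pi_y)$ is convex and $(2/\pi_0)$-Lipschitz. Since $\psi(z)\le z^2$, the mean training loss of $v$ is at most
$$\frac2{2+F_\lambda^\star}\max_\pm\frac{m_\pm}{m\pi_\pm}\le\frac2{2+F_\lambda^\star}+\frac{|m_+/m-\pi_+|}{\pi_0}.$$
The last term has mean at most $1/(2\pi_0\sqrt m)$.

Apply Theorem 1 to the rescaled loss. Finally, $\psi(f(x)-y)\ge(\bar f(x)-y)^2$, and the population form of (10) with $\lambda=0$ gives $\mathbf E[(\bar f(X)-Y)^2/(2\pi_Y)]\ge2/(2+F(\bar f))$. ∎

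## 4. Consequences and Examples

Let $\mathcal K$ be a family of normalized kernels, and let $\mathcal F$ be the union of the unit balls of the $\mathcal H_K$. A scheme is a *relaxation* of $\mathcal K$ if $\mathcal G(\mathbf x)$ always contains the Gram matrix of every $K\in\mathcal K$. A normalized kernel *$(B,\varepsilon)$-simulates* $\mathcal K$ if every $f\in\mathcal F$ is within $\varepsilon$, in $L_1(P)$, of a function of norm at most $B$ in its Hilbert space.

Apply Theorem 1 with $R=1$, $Y=f(X)$ and $\ell(v,y)=|v-y|$. For a relaxation the training loss is zero, so its kernel $K_0$ $(B,\varepsilon)$-simulates $\mathcal K$.

### 4.1. Sharpness

The factor in front of $\eta$ cannot be less than 1, at any cost. The scheme $\{G\succeq0\mid G_{ii}=\eta^2\}$ has noise fit $\eta$. On uniform random labels, with absolute loss and $R=1$, its training loss is $1-\eta$. Every predictor has test loss at least 1.

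Polynomial dependence on $r$ is also necessary. Suppose that $\chi_1,\dots,\chi_N$ are orthogonal $\pm1$-valued functions. Suppose also that each $a\chi_j$ is within $a/2$ in $L_1(P)$ of a function of norm at most $B$, for a normalized kernel with feature map $\phi$. Then $\|\mathbf E\chi_j(X)\phi(X)\|\ge a/(2B)$, and Bessel's inequality gives
$$B^2\ge a^2N/4.\tag{11}$$
The convex hull of $r$ kernels $\chi_j(x)\chi_j(z)$ thus needs $B^2\ge r/4$ at accuracy $1/2$.

Finally, the construction cannot be replaced by averaging the kernels selected on random labels. Take the convex hull of the first scheme above and one kernel $\chi(x)\chi(z)$. For random $u$, this kernel maximizes $u^TGu$ with probability at most $2e^{-\eta^2m/2}$. Yet $K_0$ must approximate $\chi$.

### 4.2. Families with Small Relaxations

**Corollary 3.** *Let $(\mathcal K_n,P_n)$ be a sequence of families and distributions. Suppose that the exact Gram sets have noise fit at most $\epsilon$ whenever $m\ge\operatorname{poly}(n/\epsilon)$. Then the following are equivalent.*

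1. *For all $n$ and $\epsilon\in(0,1/2]$, there is a relaxation with $m,r\le\operatorname{poly}(n/\epsilon)$ and noise fit at most $\epsilon$.*
2. *For all $n$ and $\epsilon\in(0,1/2]$, one kernel $(\operatorname{poly}(n/\epsilon),\epsilon)$-simulates $\mathcal K_n$ under $P_n$.*

*Proof.* Assume the first statement, and apply it with an accuracy $\epsilon_1\le1/(2n)$. Then $rm\le\epsilon_1^{-c}$ for a constant $c\ge1$. Use the polynomial regime with $\theta=1/(4c)$ and $\delta=\epsilon_1$. We get $B\le\epsilon_1^{-O(c^2)}$ and $\varepsilon\le c'\sqrt{\epsilon_1}$, for a constant $c'\ge1$. Now choose $\epsilon_1=(\epsilon/(c'n))^2$.

Conversely, suppose that a kernel with Gram matrix $G_0$ $(B,\epsilon)$-simulates the family. Let $f_0$ be the approximant of $f\in\mathcal F$, and put
$$e(\mathbf x)=\sup_{f\in\mathcal F}\frac1m\sum_i|f(x_i)-f_0(x_i)|.$$
If $\eta_0$ is the noise fit of the exact Gram set, symmetrization and contraction give $\mathbf Ee(\mathbf x)\le\epsilon+2\eta_0+2B/\sqrt m$.

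Let $\mathcal G(\mathbf x)$ consist of all $G\succeq0$ with $G_{ii}\le1$ whose columns each have the form
$$G_0^{1/2}a+z,\qquad\|a\|_2\le B,\quad\|z\|_1\le m\,e(\mathbf x).$$
This is a scheme of size $O(m^2)$. It is a relaxation because $K(\cdot,x_i)\in\mathcal F$. Bounding $u^TGu$ column by column gives
$$u^TGu\le m\big(B\sqrt{u^TG_0u}+m\,e(\mathbf x)\big).$$
Hence $\eta^2\le\epsilon+2\eta_0+3B/\sqrt m$, which yields the first statement. ∎

### 4.3. Gaussian Kernels with a Learned Metric

Let $\mathcal K$ be the convex hull of the kernels $\exp(-(x-z)^TM(x-z))$ on $\mathbb R^n$, over all $M\succeq0$. Its exact Gram set has noise fit $O(n\sqrt{\log m/m})$ (Srebro & Ben-David, 2006; Ying & Campbell, 2009). For large $n$, this is below $n^{-3}$ at $m=n^9$.

**Corollary 4.** *Let $P$ be uniform on $\{-1,1\}^n$, and fix $c\ge1$. For large $n$, every relaxation of $\mathcal K$ with $m\le n^c$ and $\eta\le n^{-3}$ has size $r\ge2^{n/(Cc)}$.*

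*Proof.* For $a\in\{0,1\}^n$, take $M=saa^T$ and let $s\to\infty$. Since $\mathcal G(\mathbf x)$ is closed, it contains the Gram matrix of the limit kernel $1[a^Tx=a^Tz]$. The parity $\chi_a(x)=\prod_ix_i^{a_i}$ is a function of $a^Tx$, which takes at most $n+1$ values. So $\chi_a/\sqrt{n+1}$ is in the unit ball of that kernel.

We may assume $r\le2^n$. Use the polynomial regime with $\theta=1/(4c)$ and $\delta=n^{-3}$. Then $L=O(n)$ and $\varepsilon=O(n^{-3/4})$, which is below $1/(2\sqrt{n+1})$ for large $n$. By (11),
$$2^n\le4(n+1)B^2\le4(n+1)(rn^{c+3})^{Cc}.\qquad∎$$

## 5. Related Work

Kothari and Livni (2019) give a universal kernel for one specific family, the Euclidean kernels. Malach et al. (2021) show that weak learnability by statistical queries is equivalent to weak approximation by a polynomial-size kernel class. Bach (2017) asks, for convex neural networks, whether tractable relaxations can preserve sample complexity. Corollary 3 gives an exact criterion for the analogous question about SDP relaxations of kernel families.

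The closest technical work is on SDP size lower bounds. Lee et al. (2015) introduced the approximation of semidefinite factorizations by low-degree squares, using matrix entropy. Hopkins et al. (2017) use low-degree truncations of SDP solutions on random instances, and Brown-Cohen and Raghavendra (2019) prove average-case bounds for general linear formulations.

Exponential SDP lower bounds have recently been obtained for matching (OpenAI, 2026), for constraint satisfaction (Kothari & Lin, 2026), and by means of bounded independence (arXiv:2612.35578). Kothari and Lin work with sum-of-squares proofs for noise-smoothed functions. Appendix A belongs to this line of ideas, and we claim no priority for combining noise with low-degree squares. These works prove that certain SDPs do not exist. To our knowledge, the conversion of an arbitrary sample-dependent SDP into a computable label-free kernel, and the comparison (8), are new.

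Problem (5) is an instance of the parametric approach of Lasserre (2010), with the matrix sums of squares of Scherer and Hol (2006). What (6) adds is a degree bound. Obtaining a predictor by inserting a test point into a refutation procedure is an idea of Vadhan (2017) and Kothari and Livni (2018), whose reductions pass true labels to that procedure. The sampling of features follows Rahimi and Recht (2008).

## 6. Conclusions

For schemes of polynomial size and polynomially decaying noise fit, kernel selection is polynomially equivalent to learning with one kernel computed from unlabeled data. At quasi-polynomial cost, that kernel attains the training loss plus the noise fit, with a constant arbitrarily close to the optimal one.

The result has limits. Polynomial savings can matter in practice, and our exponents are large and not known to be optimal. We measure computation by SDP size and do not analyze bit complexity. Corollary 2 needs clipping, and is informative only when $\varepsilon$ is small compared with $\sqrt\lambda$. More generally, the bounds say little about schemes that fit random labels well.

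## References

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*, *18*.

Bartlett, P., & Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, *3*.

Brown-Cohen, J., & Raghavendra, P. (2019). Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911.

Cortes, C. (2009). Can learning kernels help performance? Invited talk, *ICML*.

Cortes, C., Mohri, M., & Rostamizadeh, A. (2010). Generalization bounds for learning kernels. *ICML*.

*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence* (2026). arXiv:2612.35578.

Hopkins, S., Kothari, P., Potechin, A., Raghavendra, P., Schramm, T., & Steurer, D. (2017). The power of sum-of-squares for detecting hidden structures. *FOCS*.

Kim, S.-J., Magnani, A., & Boyd, S. (2006). Optimal kernel selection in kernel Fisher discriminant analysis. *ICML*.

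Kothari, P., & Lin, A. (2026). Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Kothari, P., & Livni, R. (2018). Improper learning by refuting. *ITCS*.

Kothari, P., & Livni, R. (2019). On the expressive power of kernel methods and the efficiency of kernel learning by association schemes. arXiv:1902.04782.

Lanckriet, G., Cristianini, N., Bartlett, P., El Ghaoui, L., & Jordan, M. (2004). Learning the kernel matrix with semidefinite programming. *JMLR*, *5*.

Lasserre, J. (2010). A "joint+marginal" approach to parametric polynomial optimization. *SIAM Journal on Optimization*, *20*.

Lee, J., Raghavendra, P., & Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *STOC*.

Malach, E., Yehudai, G., Shalev-Shwartz, S., & Shamir, O. (2021). The connection between approximation, depth separation and learnability in neural networks. arXiv:2102.00434.

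Mendel, M., & Naor, A. (2014). Nonlinear spectral calculus and super-expanders. *Publications Mathématiques de l'IHÉS*, *119*.

O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.

OpenAI (2026). Exponential PSD rank of positively shifted matching matrices. Preprint, `github.com/openai/math`.

Rahimi, A., & Recht, B. (2008). Weighted sums of random kitchen sinks. *NIPS*.

Scherer, C., & Hol, C. (2006). Matrix sum-of-squares relaxations for robust semi-definite programs. *Mathematical Programming*, *107*.

Srebro, N., & Ben-David, S. (2006). Learning bounds for support vector machines with learned kernels. *COLT*.

Vadhan, S. (2017). On learning vs. refutation. *COLT*.

Ying, Y., & Campbell, C. (2009). Generalization bounds for learning the kernel. *COLT*.

## A. Derivation of (6)

We show that noise turns the optimal slack in (4) into a low-degree square, up to a small error, and then absorb that error. Until §A.4, $A$ is any function from $\{-1,1\}^m$ to positive semidefinite matrices of order $\bar r$ with $\operatorname{tr}A(u)\le1$. Factors such as $H$ have $\bar r$ rows and any finite number of columns.

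We use two published facts. Both hold for functions with values in any Euclidean space.

- **Bonami's inequality** (O'Donnell, 2014, Chapter 9). If $Q$ has degree at most $d$, then $\|Q\|_6\le5^{d/2}\|Q\|_2$. The vector case follows from the scalar case by Minkowski's inequality.
- **Decay on tail spaces** (Mendel & Naor, 2014, Theorem 5.1, for Hilbert space and $p=4/3$). There are absolute constants $c_0,C_0,C_1>0$ such that, if $\Psi^{\le d}=0$ and $0<\sigma\le1$, then
$$\|T_{e^{-\sigma}}\Psi\|_{4/3}\le C_0\exp(-c_0d\sigma^{C_1})\|\Psi\|_{4/3}.\tag{12}$$

### A.1. Noise Applied to a Square

Let $J$ contain each coordinate independently with probability $t$, and let $p_J$ be its probability. For $U$ disjoint from $J$, put
$$H_{J,U}(u)=\sqrt{p_J}\sum_{V\subseteq J}\hat H(U\cup V)u_V .$$
Resampling the coordinates outside $J$ and using orthogonality gives
$$T_t(HH^T)=\sum_{J,U}H_{J,U}H_{J,U}^T=\tilde H\tilde H^T,\tag{13}$$
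where $\tilde H$ is the concatenation of the blocks.

For each $J$, the coefficient $\hat H(S)$ appears exactly once, in the block $U=S\setminus J$ and at degree $|S\cap J|$. In particular,
$$\|\tilde H^{>d}\|_2^2=\sum_S\|\hat H(S)\|_F^2\,\mathbf P(|S\cap J|>d)\le\|H^{>d}\|_2^2.\tag{14}$$

### A.2. A Factor with a Small Tail

**Lemma 5.** *Let $0<s\le1$, $0<\zeta\le1/2$, $\Lambda=\log(2\bar r/\zeta)$ and $d_0=\lceil96\Lambda^2/s\rceil$. Then $T_{e^{-s}}A=HH^T$ for some $H$ with $\|H^{>d_0}\|_2\le\zeta$.*

*Proof.* Let $s_0=s/(6\Lambda)$ and $\alpha=\mathbf E\operatorname{tr}A$. Suppose that $\alpha>\zeta^2/2$. We describe one round, which splits off a square with a small tail and halves $\alpha$.

Put $A_\sigma=T_{e^{-\sigma}}A$. On the range of $\mathbf EA$ it is positive definite for $\sigma>0$, and we work on that range. The function $\Phi(\sigma)=\mathbf E\operatorname{tr}(A_\sigma\log A_\sigma)$ is nonpositive. Jensen's inequality gives
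$$\Phi(\sigma)\ge\alpha\log(\alpha/\bar r)\ge-2\alpha\Lambda.$$
Writing $u^i$ for $u$ with coordinate $i$ flipped, we have
$$-\Phi'(\sigma)=\frac14\sum_i\mathbf E\operatorname{tr}\Big[\big(A_\sigma(u)-A_\sigma(u^i)\big)\big(\log A_\sigma(u)-\log A_\sigma(u^i)\big)\Big].$$

For positive definite $X$ and $Y$,
$$\operatorname{tr}[(X-Y)(\log X-\log Y)]\ge4\|X^{1/2}-Y^{1/2}\|_F^2 .$$
To see this, expand both sides in the eigenbases of $X$ and $Y$. Each becomes a sum over pairs of eigenvalues, weighted by the squared inner products of the eigenvectors. The scalar inequality $(x-y)(\log x-\log y)\ge4(\sqrt x-\sqrt y)^2$ applies to each term.

It follows that $-\Phi'(\sigma)\ge4\sum_S|S|\,\|\hat H_0(S)\|_F^2$, where $H_0=A_\sigma^{1/2}$. By the mean value theorem, some $\sigma\in(0,s_0)$ satisfies
$$\sum_S|S|\,\|\hat H_0(S)\|_F^2\le\frac{\alpha\Lambda}{2s_0}.$$

Apply (13) to $H_0$ with $t=e^{-s_0}$, and let $\rho=1-t\in[s_0/2,s_0]$. Collect the blocks with $|U|\le\Lambda$ into $H_1$. Then
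$$T_{e^{-\sigma-s_0}}A=H_1H_1^T+A',\qquad A'\succeq0,\quad\operatorname{tr}A'\le1.$$
The variable $|S\setminus J|$ is binomial with parameters $|S|$ and $\rho$. By Markov's inequality,
$$\mathbf E\operatorname{tr}A'=\sum_S\|\hat H_0(S)\|_F^2\,\mathbf P(|S\setminus J|>\Lambda)\le\frac\rho\Lambda\cdot\frac{\alpha\Lambda}{2s_0}\le\frac\alpha2.$$
Only sets with $|S|>d_0$ and $|S\setminus J|\le\Lambda$ contribute to $H_1^{>d_0}$. Markov's inequality for $2^{-|S\setminus J|}$ gives
$$\|H_1^{>d_0}\|_2^2\le\alpha\,2^\Lambda(1-\rho/2)^{d_0}\le\alpha e^{-3\Lambda}.$$

Repeat the round on $A'$ until the mean trace of the remainder is at most $\zeta^2/2$. This takes at most $\lceil\log_2(2/\zeta^2)\rceil\le3\Lambda$ rounds. Each uses noise time at most $2s_0$, so the total is at most $s$.

Apply to each piece the noise that remains up to time $s$. By (14), this does not increase its tail. Concatenate the resulting factors with a square root of the final remainder. The squared tail is at most $2e^{-3\Lambda}+\zeta^2/2\le\zeta^2$. ∎

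### A.3. A Polynomial Factor

**Lemma 6.** *Let $j\ge\log(2\bar r)$ be an integer and $\theta\in(0,1]$. There is a matrix polynomial $Q$ of degree at most $d$ with $\|T_tA-QQ^T\|_2\le11\cdot2^{-j}$, for a pair $(t,d)$ of each of the following kinds:*

1. *$1/t\le Cj^2m^\theta$ and $d\le1+8j/(\theta\log_2m)$;*
2. *$1/t=1+\theta$ and $d\le(Cj/\theta)^C$.*

*Proof.* If $T_tA=HH^T$, then $\|H\|_\infty\le1$, and
$$\|HH^T-QQ^T\|_2\le\|H-Q\|_4\,(2+\|H-Q\|_4).$$
It therefore suffices to find a factor and a polynomial at $L_4$ distance at most $3\cdot2^{-j}$.

*First kind.* Apply Lemma 5 with $s=1$ and $\zeta=2^{-32j}$, so that $d_0\le Cj^2$. Put
$$\beta=2m^\theta,\qquad\tau=\frac1{125\,d_0\beta},\qquad d=\Big\lceil\frac{8j}{\log_2\beta}\Big\rceil\le8j .$$
Apply (13) with parameter $\tau$. This gives a factor $\tilde H$ of $T_tA$, where $t=\tau/e$. Let $Q=\tilde H^{\le d}$. By (14) and a union bound,
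$$\|\tilde H-Q\|_2^2\le\zeta^2+(d_0\tau)^d.$$
Bonami's inequality gives $\|\tilde H-Q\|_6\le2\cdot5^{d/2}$. By the Cauchy–Schwarz inequality,
$$\|\tilde H-Q\|_4^8\le\|\tilde H-Q\|_2^2\,\|\tilde H-Q\|_6^6\le64\big(125^d\zeta^2+\beta^{-d}\big)\le128\cdot2^{-8j}.$$

*Second kind.* Apply Lemma 5 with $s=\log(1+\theta)$ and $\zeta=8^{-j}$, so that $d_0\le Cj^2/\theta$. Let $\sigma=1/(8d_0)$ and $\mathcal D=I-T_{e^{-\sigma}}$. The eigenvalues of $\mathcal D$ lie in $[0,1]$, and are at most $1/8$ up to degree $d_0$. Thus
$$\|\mathcal D^jH\|_2\le2\cdot8^{-j},\qquad\|\mathcal D^jH\|_\infty\le2^j,$$
and hence $\|\mathcal D^jH\|_4\le2\cdot2^{-j}$.

Let $\Psi$ satisfy $\Psi^{\le d}=0$ and $\|\Psi\|_{4/3}\le1$. The operator $I-\mathcal D^j$ is a combination of positive powers of the contraction $T_{e^{-\sigma}}$, with coefficients of total size at most $2^j$. By (12), $\|(I-\mathcal D^j)\Psi\|_{4/3}\le2^{-j}$ for $d=\lceil Cj\sigma^{-C_1}\rceil$. Therefore
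$$\langle H,\Psi\rangle=\langle\mathcal D^jH,\Psi\rangle+\langle H,(I-\mathcal D^j)\Psi\rangle\le3\cdot2^{-j}.$$
By duality, the supremum over such $\Psi$ is the $L_4$ distance from $H$ to the polynomials of degree at most $d$. ∎

### A.4. A Feasible Point of (5)

Let $M_c$ maximize $\log\det M$ over the feasible set in §2.3. Problems (4) and (5) are invariant under congruence, so we may assume $M_c=I$. The optimality condition gives a vector $\nu^0$ with
$$\sum_l\nu^0_lD_l=I,\qquad b^T\nu^0=\bar r .$$

For each sign vector $u$, let $\nu^\star(u)$ solve (4), and let $A(u)\succeq0$ be its slack. If $v_c\in\mathcal V(\mathbf x)$ is the image of $M_c$, then
$$\operatorname{tr}A(u)=h_{\mathbf x}(u)-u^Tv_c/m\le2 .$$
Apply Lemma 6 to $A/2$, with $d\ge1$, and rescale. We get $Q$ with $\|T_tA-QQ^T\|_2\le\xi$, where $\xi=22\cdot2^{-j}$. The symmetric matrix polynomial
$$\Delta=(T_tA)^{\le2d}-QQ^T=(T_tA-QQ^T)^{\le2d}$$
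also satisfies $\|\Delta\|_2\le\xi$. Define
$$a(u)=\frac\xi2+\frac{\|\Delta(u)\|_F^2}{2\xi},\qquad\nu=\frac1t\Big[(T_t\nu^\star)^{\le2d}+a\,\nu^0\Big].$$

The operator $T_t$ multiplies $\sum_iu_iE_i$ by $t$, so the slack of $\nu$ is $(QQ^T+\Delta+aI)/t$. Let $J_{il}=e_ie_l^T-e_le_i^T$. For symmetric $X$ we have $\sum_{i<l}J_{il}XJ_{il}^T=(\operatorname{tr}X)I-X$. Consequently
$$\Delta+aI=\frac1{2\xi}\Big[(\Delta+\xi I)^2+\sum_{i<l}(J_{il}\Delta)(J_{il}\Delta)^T\Big].$$
The slack is thus a sum of squares of matrix polynomials of degree at most $2d$, and $\nu$ has degree at most $4d$. So $\nu$ is feasible in (5) for every $k\ge2d$.

Since $\mathbf Ea\le\xi$, the objective value is at most
$$\frac{\eta(\mathbf x)+\bar r\xi}{t}.$$
For both kinds in Lemma 6 we have $1/t\le Cj^2m$. Taking $j=\lceil CL\rceil$ with a large enough constant makes $\bar r\xi/t\le\delta/2$. The first kind gives the polynomial regime of (6), and the second gives the quasi-polynomial regime. ∎
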